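\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal control of the consensus time for dispersed opinions in the Hegselmann--Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}\small
Keywords: opinion dynamics, Hegselmann--Krause model, consensus time, optimal control\\
MSC: 39A60, 37N35, 91D10, 93C55
\end{center}
\noindent\rule{\textwidth}{0.3mm}
\begin{abstract}
\noindent
We ask how fast $m$ strategic agents can bring $n$ agents of the one-dimensional Hegselmann--Krause model to a consensus. Let $m$ be fixed and larger than an absolute constant. For the equidistant configuration, where the known strategy gives $O(n^2)$, we show that the optimal time is $\Theta(n^{3/2})$. For every configuration in which no two agents are neighbors, the optimal time equals the Euclidean distance of the opinion vector from consensus up to a factor $O(\sqrt{\log n})$. The factor is constant if the range of the opinions is of the order of their standard deviation. The lower bounds follow from a speed limit that holds for all configurations. For the upper bounds the population is made to swim: local interventions in a long chain move all $n$ agents at a speed of order $n^{-1/2}$, whereas pulling them achieves only $n^{-1}$.
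\end{abstract}
\noindent\rule{\textwidth}{0.3mm}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK,Krause} each of $n$ agents holds a real opinion and repeatedly replaces it by the mean of all opinions within distance $1$. The system freezes after $O(n^3)$ steps \cite{BBCN}. A quadratic lower bound was given in \cite{WH} and a cubic one in the recent preprint \cite{cubic}. The frozen state is usually far from a consensus. For example, the \emph{equidistant} configuration $1,2,\dots,n$ breaks into about $n/3$ clusters \cite{HW}.

Hegselmann, K\"onig, Kurz, Niemann, and Rambau \cite{campaign} model a campaign by adding \emph{strategic} agents, which may state any opinion at any time. They observe that one such agent can enforce a consensus by pulling at the leftmost opinion. If the opinions have range $D\ge1$, this takes $O(nD)$ steps. Kurz \cite{Kurz} studies how much $m$ strategic agents can shorten the time until the system freezes, and closes by asking about the time needed for a consensus. A greedy scheme for moving all agents past a target appears in \cite{CSV}, and leaders in continuous time are treated in \cite{DMJ,WCB}. For a bounded number of strategic agents we know of no earlier bound better than $O(n^2)$ for the consensus time of the equidistant configuration.

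There is a good reason to expect that $nD$ is the right order. A strategic agent moves a cluster of $k$ agents by less than $1/k$ per step. So it seems to produce a total displacement of order $1$ per step, however the population is grouped, and the time should be the $\ell^1$-distance of the opinion vector from its target.

We show that, for dispersed opinions and a sufficiently large constant number of strategic agents, the time is governed by the $\ell^2$-distance instead. Let $\Delta$ be the Euclidean distance of the starting opinions from the nearest consensus. There is an absolute constant $m_0$ such that the following holds.
\begin{itemize}
\item For every configuration with $\Delta\ge n\ln^2n$ and every $m\ge1$, a consensus needs $\Omega(\Delta/m)$ steps (Theorem~\ref{thm_limit}).
\item If the starting opinions are pairwise more than $1$ apart and $m_0\le m\le n$, then $O(D\sqrt{n/m})$ steps suffice. For fixed $m\ge m_0$ the optimal time for such opinions lies between $\Omega(\Delta)$ and $O(\Delta\sqrt{\log n})$ (Theorem~\ref{thm_upper} and Corollary~\ref{cor_dispersed}).
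\item For fixed $m\ge3m_0$ the optimal consensus time of the equidistant configuration is $\Theta(n^{3/2})$ (Corollary~\ref{cor_equidistant}).
\end{itemize}
Our constant $m_0$ is large, so the upper bounds do not cover a single strategic agent.

The lower bound uses the energy function of Roozbehani, Megretski, and Frazzoli \cite{RMF}, see also \cite{BBCN,BHT,Martinsson}. We localize it with an exponential weight, as in Gaffney's method for the heat equation \cite{Gaffney}. For the upper bound we arrange the population in a chain. The strategic agents open and close small folds of this chain, and ordinary averaging does the transport. The principle that a cycle of shape changes can produce net motion is borrowed from swimming at low Reynolds number \cite{Purcell}. The swimmer of \cite{AKO}, which varies a length and a drag, is the closest analogue known to us.

Section~\ref{sec_model} fixes the model and recalls the pulling strategy. Section~\ref{sec_main} contains the speed limit and the construction. Open problems are collected in Section~\ref{sec_conclusion}.

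\section{The controlled dynamics and its consensus time}
\label{sec_model}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of non-strategic agents and let $S$ be a set of $m\ge1$ strategic agents. Agent $i$ has the opinion $x_i(t)\in\mathbb{R}$ at time $t$. Its \emph{neighbors} form the set $\mathcal{N}_i(t)=\{j\in N\cup S:|x_i(t)-x_j(t)|\le1\}$, which contains $i$. The opinions of the strategic agents are chosen freely, and
\begin{equation}
\label{eq_hk}
x_i(t+1)=\frac{1}{|\mathcal{N}_i(t)|}\sum_{j\in\mathcal{N}_i(t)}x_j(t)\qquad(i\in N).
\end{equation}
A \emph{cluster} is a maximal set of non-strategic agents with the same opinion, and its \emph{weight} is its cardinality. When we describe a control, all strategic agents that are not mentioned are placed far away. The following facts are standard, see \cite{Krause} and \cite[Section 2]{Kurz}.

\begin{proposition}
For $i,j\in N$ we have $|x_i(t+1)-x_i(t)|\le1$, and $x_i(t)\le x_j(t)$ implies $x_i(t+1)\le x_j(t+1)$. In particular, clusters never split.
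\end{proposition}

\begin{definition}
For starting opinions $x\in\mathbb{R}^n$, the \emph{optimal consensus time} $T^*(x,m)$ is the least $T$ for which $m$ strategic agents can achieve $x_1(T)=\dots=x_n(T)$. With $\bar x$ the mean of the $x_i$, we put
\[
\Delta(x)=\Big(\sum_{i\in N}(x_i-\bar x)^2\Big)^{1/2}=\min_{z\in\mathbb{R}}\Big(\sum_{i\in N}(x_i-z)^2\Big)^{1/2}.
\]
We call $x$ \emph{dispersed} if $|x_i-x_j|>1$ for all $i\ne j$.
\end{definition}

Since $n\Delta(x)^2=\sum_{i<j}(x_i-x_j)^2$, dispersed and equidistant configurations satisfy
\begin{equation}
\label{eq_delta}
\Delta(x)\ge\sqrt{n(n^2-1)/12}\ge n^{3/2}/4.
\end{equation}

An isolated cluster of weight $u$ at $p$ moves to $p+b$, where $|b|\le\frac12$, if $u$ strategic agents are placed at $p+2b$. We call this \emph{dragging}. The next statement is the pulling argument of \cite{campaign,Kurz}.

\begin{proposition}
\label{prop_gather}
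Suppose that the opinions of $G\subseteq N$ lie in $[p,p']$ and that all other non-strategic agents are more than $1$ away from this interval. Then $G$ can be merged into one cluster in at most $(p'-p)(1+|G|/m)+2$ steps without influencing the others. With $|G|$ strategic agents, $G$ can be merged at any given point of $[p+\frac12,p'-\frac12]$ in $O(p'-p+1)$ steps.
\end{proposition}
\begin{proof}
While the range of $G$ exceeds $1$, place all strategic agents at distance $1$ to the right of its smallest opinion. That opinion grows by at least $m/(|G|+m)$, and the largest one does not grow. Once the range is at most $1$, one free step merges $G$. For the second claim, drag the resulting cluster to the given point. Only positions in $[p,p']$ are used.
\end{proof}

In the worst case pulling cannot be improved. Two clusters of weight $n/2$ at distance $D$ approach each other by at most $4m/n$ per step until they are neighbors, so they need $(D-1)n/(4m)$ steps. Any faster method therefore needs an assumption on the starting opinions.

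\section{Reaching a consensus using strategic agents}
\label{sec_main}

We begin with the lower bound. A control has \emph{concentration} at most $\kappa\ge1$ if no non-strategic agent ever has more than $\kappa$ strategic neighbors. One may always take $\kappa=m$. The letters $c$ and $C$ denote positive absolute constants.

\begin{lemma}
\label{lemma_energy}
Let $\lambda\ge1$ and let $\phi:\mathbb{R}\to(0,1]$ satisfy $|\ln\phi(p)-\ln\phi(p')|\le|p-p'|/\lambda$. Put
\[
U(t)=\sum_{i,j\in N}\phi(x_i(t))\,\max\{0,\,1-(x_i(t)-x_j(t))^2\}
\]
and $v_i(t)=x_i(t+1)-x_i(t)$. There are absolute constants $c_1>0$ and $C_1\ge1$ such that every control of concentration at most $\kappa$ satisfies
\[
U(t+1)\ge\Big(1-\frac{C_1}{\lambda^2}\Big)U(t)+c_1\sum_{i\in N}\phi(x_i(t))\,v_i(t)^2-C_1\kappa m.
\]
\end{lemma}
\begin{proof}
We omit $t$ and write $\phi_i=\phi(x_i)$. Let $d_i$ and $k_i$ be the numbers of non-strategic and strategic neighbors of $i$. Sums over $i\sim j$ run over ordered pairs of non-strategic neighbors, including $i=j$. For such pairs $\phi_i\le e\phi_j$. Put
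\[
M=\sum_{i\sim j}\phi_i,\qquad V=\sum_{i\sim j}\phi_iv_i^2,\qquad V'=\sum_{i\sim j}\phi_i(v_i+v_j)^2.
\]
We first show that
\begin{equation}
\label{eq_compare}
M\le CU\quad\text{and}\quad V\le CV'.
\end{equation}
Divide $\mathbb{R}$ into half-open cells of length $\frac12$, and let $n_i$ be the number of non-strategic agents in the cell of $i$. The neighbors of $i$ lie in five cells, so at most $5n_i$ of them have $n_j\le n_i$. Charging each pair to an agent with the fuller cell gives $M\le C\sum_i\phi_in_i\le CU$. For the agents $Z$ of one cell we have $\sum_{i,j\in Z}(v_i+v_j)^2\ge2|Z|\sum_{i\in Z}v_i^2$, and hence $\sum_i\phi_in_iv_i^2\le CV'$. This bounds the contribution of the pairs with $n_j\le n_i$ to $V$. For the other pairs use $v_i^2\le2(v_i+v_j)^2+2v_j^2$ and charge the last term to $j$. This proves (\ref{eq_compare}).

Keeping only the pairs that are neighbors at time $t$, we get
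\[
U(t+1)\ge\sum_{i\sim j}\phi(x_i+v_i)\big(1-(x_j-x_i+v_j-v_i)^2\big).
\]
Replacing $\phi(x_i+v_i)$ by $\phi_i$ changes a term by at most $C\phi_i|v_i|/\lambda$. The total error is at most $C\sqrt{MV}/\lambda$ by the Cauchy--Schwarz inequality. Up to this error, $U(t+1)-U(t)$ is at least
\[
V'+2\sum_{i\sim j}\phi_i\big[v_i(x_j-x_i-v_i)+v_j(x_i-x_j-v_j)\big]
=V'+2\sum_{i\sim j}(\phi_i+\phi_j)\,v_i(x_j-x_i-v_i).
\]
Replacing $\phi_j$ by $\phi_i$ causes an error of the same size. For fixed $i$, Equation~(\ref{eq_hk}) says that the numbers $x_j-x_i-v_i$ sum to zero over all neighbors $j$. So their sum over the non-strategic neighbors is at most $2k_i$ in absolute value, and
\[
U(t+1)-U(t)\ge V'-8\sum_i\phi_ik_i|v_i|-\frac{C}{\lambda}\sqrt{MV}.
\]
The non-strategic neighbors of a strategic agent $s$ split into two sets of mutual neighbors, so $\sum_{i\in N\cap\mathcal{N}_s}1/d_i\le2$. Thus $\sum_ik_i^2/d_i\le2\kappa m$, and $\sum_i\phi_ik_i|v_i|\le\sqrt{2\kappa mV}$. With (\ref{eq_compare}) and the inequality of arithmetic and geometric means we obtain $U(t+1)-U(t)\ge cV-C\kappa m-CU(t)/\lambda^2$. Finally, $V\ge\sum_i\phi_iv_i^2$.
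\end{proof}

With $\phi=1$, the merging of agents could raise $U$ by about $n^2$, which is too much for our purpose. We therefore choose a weight that is tiny where the agents end up.

\begin{theorem}
\label{thm_limit}
Consider arbitrary starting opinions $x$ and a control of concentration at most $\kappa$. If all non-strategic opinions lie in an interval $J$ at time $T$, then
\[
\Big(\sum_{i\in N}\dist(x_i,J)^2\Big)^{1/2}\le C\sqrt{\kappa m}\;T+C\sqrt{nT}\,\ln n.
\]
In particular, $T^*(x,m)\ge c\min\{\Delta(x)/m,\ \Delta(x)^2/(n\ln^2n)\}$.
\end{theorem}
\begin{proof}
We may assume $T\ge1$. Take $\lambda=\sqrt{2C_1T}$ and $\phi(p)=\min\{1,\,n^{-2}e^{\dist(p,J)/\lambda}\}$. Then $U(T)\le1$. Since $(1-\frac1{2T})^T\ge\frac12$, iterating Lemma~\ref{lemma_energy} gives
\[
\sum_{t<T}\sum_{i\in N}\phi(x_i(t))\,v_i(t)^2\le C\kappa mT.
\]
We have $\phi=1$ at distance at least $\rho=2\lambda\ln n$ from $J$. The steps that agent $i$ starts from such positions have total length at least $\dist(x_i,J)-\rho$. By the Cauchy--Schwarz inequality,
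\[
\sum_{i\in N}\max\{0,\dist(x_i,J)-\rho\}^2\le C\kappa mT^2.
\]
The triangle inequality in $\mathbb{R}^n$ gives the first claim. For the second, let $J$ be a point and $\kappa=m$.
\end{proof}

So, in the long run, a bounded number of strategic agents cannot move a whole population at a speed above order $n^{-1/2}$. The rest of this section shows that this speed can be attained. We first work with infinitely many clusters and later cut out a finite piece.

A \emph{chain} is an increasing sequence $(y_i)_{i\in\mathbb{Z}}$ of positions of clusters with a common weight $w$. Placing \emph{mass} $\mu$ at a point means placing $\mu w$ strategic agents there. In these terms the dynamics does not depend on $w$. We write $g_k=y_{k+1}-y_k$ for the gaps and $v_i$ for the next displacement of cluster $i$. From now on $d_i$ is the number of clusters within distance $1$ of cluster $i$, including itself. We fix
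\[
F=0.96.
\]

\begin{definition}
Some indices $q$, at least $10$ apart, are called \emph{sites}. Each site has a state $\gamma\in\{1,\frac23,\frac13\}$, and is called \emph{open}, \emph{half-closed}, or \emph{closed} accordingly. Put $\gamma_{q-1}=\gamma_q=\gamma$ for a site $q$ in state $\gamma$, and $\gamma_k=1$ for all other gaps. The \emph{tension} of gap $k$ is $h_k=g_k/\gamma_k$. The chain is \emph{$\eta$-regular} if $|h_k-F|\le\eta$ for all $k$.
\end{definition}

Let $\eta\le0.01$. In an $\eta$-regular chain every gap is less than $1$. Two consecutive gaps add up to at least $\frac43\cdot0.95>1$, except at a closed site, where they add up to less than $1$. So the graph of neighboring clusters is the path together with an edge $\{q-1,q+1\}$ for each closed site $q$. We have $d_{q\pm1}=4$ at closed sites and $d_i=3$ otherwise.

Let $f_k$ be the total length of the edges that cross gap $k$. A cluster without strategic neighbors satisfies
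\begin{equation}
\label{eq_force}
d_iv_i=f_i-f_{i-1}.
\end{equation}
Here $f_k=h_k$ if $\gamma_k=1$, and at a closed site
\begin{equation}
\label{eq_closed}
f_{q-1}=\tfrac13(2h_{q-1}+h_q),\qquad f_q=\tfrac13(h_{q-1}+2h_q).
\end{equation}
Thus a chain with constant tension and only open and closed sites is at rest. By (\ref{eq_force}), a fixed graph conserves the sum of the $d_iy_i$ up to boundary terms. Closing a site therefore makes the chain locally shorter, and also heavier with respect to this sum.

\begin{lemma}
\label{lemma_free}
Consider one step of an $\eta$-regular chain, $\eta\le0.01$, without strategic agents and half-closed sites. Then $|v_i|\le\eta$, and each new tension $h_k'$ is a convex combination of $h_{k-2},\dots,h_{k+2}$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq_force}) and (\ref{eq_closed}). At a closed site $q$ they also give
\[
h_q'=\tfrac1{12}h_{q-1}+\tfrac16h_q+\tfrac34h_{q+1},\qquad
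h_{q+1}'=\tfrac1{12}h_{q-1}+\tfrac16h_q+\tfrac5{12}h_{q+1}+\tfrac13h_{q+2},
\]
and the mirror images for $h_{q-1}'$ and $h_{q-2}'$. All other gaps satisfy $h_k'=\frac13(h_{k-1}+h_k+h_{k+1})$.
\end{proof}

These formulas are local, so they remain valid away from strategic agents and half-closed sites. Next we show that a site can be closed or opened at bounded cost, without merging any clusters.

\begin{lemma}
\label{lemma_switch}
For each $\delta\in(0,0.01]$ there are $\delta'\in(0,\delta]$, an integer $R\ge3$, and two controls of two steps each, called \emph{switches}, with the following property. Let a chain with a single site $q$ be $\delta'$-regular. If $q$ is open, the first switch makes it half-closed and then closed. If $q$ is closed, the second makes it half-closed and then open. The chain is $\delta$-regular after each step.

Each step places finitely many fixed rational masses at fixed offsets from the current $y_q$. They lie in $(y_{q-R}+1,\,y_{q+R}-1)$, and which clusters they influence does not depend on the chain.
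\end{lemma}
\begin{proof}
Let $q=0$, and let $Y^\gamma$ be the $0$-regular chain in state $\gamma$ with $y_0=0$. So $y_{\pm i}=\pm(\gamma+i-1)F$ for $i\ge1$. Let $\gamma'=\gamma\pm\frac13$ be another state. Put $a=0.88$ if $\gamma'>\gamma$, and $a=0.08$ otherwise.

First we allow infinitely many masses. Place mass $6$ at $\pm(y_i+a)$ for all $i\ge1$, and mass $\mu$ at $0$. Cluster $0$ stays in place by symmetry. A cluster $i\ge2$ sees two masses, at $y_i+a$ and $y_i+a-F$. It moves by
\[
\frac{6(2a-F)}{15}=\pm0.32=(\gamma'-\gamma)F.
\]
Cluster $1$ sees the masses at $y_1+a$ and at $0$. The other clusters exert a non-negative net pull on it, and $d_1\le4$. For $\mu=0$ it therefore moves by at least $6a/10>(\gamma'-\gamma)F$. As $\mu\to\infty$ its new position tends to $0$. So some rational $\mu>0$ takes it to $\gamma'F$, and then $Y^\gamma$ is mapped to $Y^{\gamma'}$.

Now keep $\mu$ and replace the mass at $\pm(y_i+a)$ by $\mu_i=6\max\{0,1-i/l\}$, for a large integer $l$. A cluster $i\ge2$ moves by
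\[
\frac{\mu_ia+\mu_{i-1}(a-F)}{3+\mu_{i-1}+\mu_i},
\]
which changes by $O(1/l)$ from one $i$ to the next. Clusters $1$ and $2$ move by $(\gamma'-\gamma)F+O(1/l)$. Given $\eta>0$, we can thus choose $l$ such that the new chain is $\eta/2$-regular in state $\gamma'$.

Before this step, all distances among the clusters and masses are multiples of $0.08$, so none equals $1$. Hence the neighborhoods are unchanged under small perturbations of the gaps. The finitely many new gaps near $0$ then depend continuously on the old ones, and the others obey Lemma~\ref{lemma_free}. So there is an $\eta'\in(0,\eta]$ such that the same step maps every $\eta'$-regular chain in state $\gamma$ to an $\eta$-regular chain in state $\gamma'$.

Choose the second step of a switch in this way with $\eta=\delta$. Then choose its first step with $\eta$ equal to the $\eta'$ just obtained. Take $\delta'$ small enough and $R$ large enough for both switches.
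\end{proof}

We now define a controlled chain that moves, which we call the \emph{belt}. Let $\delta\le10^{-3}$ be an absolute constant, to be fixed in Lemma~\ref{lemma_advance}, and take $\delta'$ and $R$ from Lemma~\ref{lemma_switch}. Fix an even integer $K\ge\max\{10(R+6),2/\delta'\}$ and put $\varepsilon=\min\{\delta'/2,\delta/K^2\}$. Let $A$ be a large integer constant. The only free parameter is a positive integer $L$. Put
\[
P=3KL,\qquad\sigma=6L,\qquad\tau=AP^2.
\]
The sites are $q_j=(j+\frac12)K$ for $j\in\mathbb{Z}$. We use three patterns of closed sites,
\[
\mathcal{P}_0=\emptyset,\qquad
\mathcal{P}_1=\{q_j:L\le j\bmod3L<2L\},\qquad
\mathcal{P}_2=\{q_j:0\le j\bmod3L<L\},
\]
and put $\mathcal{P}_{r+3}=\mathcal{P}_r$. In \emph{round} $r=0,1,2,\dots$ the pattern changes from $\mathcal{P}_r$ to $\mathcal{P}_{r+1}$. A site $q$ that has to change is switched in the two steps that begin at time $r\tau+2q/K$. So a round sweeps along the chain and treats one site at a time.

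Time runs through $\mathbb{Z}$ here. The \emph{local time} of a pair $(i,t)$ is $\theta=t-2i/K$, and the initial condition is $y_i(t)=Fi$ for $\theta\le\frac12$. We define the belt by averaging over the neighborhoods that the states of the sites and Lemma~\ref{lemma_switch} prescribe. Each position is then a function of positions whose local time is smaller by at least $\frac12$. So the belt is well defined, and by translation invariance
\begin{equation}
\label{eq_period}
y_{i+P}(t+\sigma)=y_i(t)+FP.
\end{equation}
The next lemma shows that the prescribed neighborhoods are the true ones, so that the belt obeys (\ref{eq_hk}).

Let $F_r$ be the constant tension for which $P$ consecutive gaps in pattern $\mathcal{P}_r$ have total length $FP$. Then $F_0=F$ and $F_1=F_2=F/(1-\frac4{9K})$. In particular $|F_r-F|\le1/K\le\delta'/2$. In the next two proofs, the constants in $O(\cdot)$ do not depend on $\delta$, $R$, $K$, $A$, or $L$.

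\begin{lemma}
\label{lemma_relax}
If $A$ is large enough in terms of $\varepsilon$, then for every $L$ the belt is $\delta$-regular at all times, and for all $r\ge0$
\begin{equation}
\label{eq_relaxed}
|h_k(t)-F_r|\le\varepsilon\qquad\text{whenever}\quad r\tau-\tfrac{\tau}{4}\le t-\tfrac{2k}{K}\le r\tau+\tfrac12.
\end{equation}
\end{lemma}
\begin{proof}
Assume that (\ref{eq_relaxed}) holds for $r$ and that $|h_k(t)-F|\le\delta$ up to local time $r\tau+\frac12$. This is true for $r=0$. We prove the same for $r+1$.

\emph{Regularity.} Consider a switch of round $r$ at $q$ that begins at time $t_0$. Call the pairs $(k,t)$ with $|k-q|\le R+1$ and $t-t_0\in\{1,2\}$ \emph{forced}. Their local times lie in $(r\tau+\frac12,r\tau+3)$. Their tensions depend only on the $h_l(t_0)$ with $|l-q|\le R+6$. These have local times within $\frac15$ of $r\tau$, so they are within $\delta'$ of $F$ by (\ref{eq_relaxed}). By Lemma~\ref{lemma_switch} the forced tensions are within $\delta$ of $F$. By Lemma~\ref{lemma_free} every other tension is a convex combination of tensions with smaller local time. Hence $|h_k(t)-F|\le\delta$ up to local time $(r+1)\tau+\frac12$.

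\emph{A quiet moment.} Let $W=\{-P,\dots,2P-1\}$ and $r\tau+\frac\tau4\le t<r\tau+\frac\tau2$. At these times the clusters in and next to $W$ evolve freely in pattern $\mathcal{P}_{r+1}$. Let $E(t)\in[0,6P]$ be the sum of $(y_j-y_i)^2$ over the edges with $i<j$ and $i\in W$. Summing over the same edges, we have
\[
E(t+1)-E(t)=2\sum_{k\in W}f_k(v_{k+1}-v_k)+\sum(v_j-v_i)^2.
\]
In the first sum we use summation by parts and (\ref{eq_force}). In the second we use $(v_j-v_i)^2\le2v_i^2+2v_j^2$ and the fact that cluster $i$ lies on $d_i-1$ edges. This gives
\[
E(t+1)-E(t)\le-2\sum_{i\in W}v_i(t)^2+\beta_{2P}(t)-\beta_{-P}(t),\qquad\text{where }\beta_k=2f_{k-1}v_k+2v_k^2.
\]
By (\ref{eq_period}) we have $\beta_{2P}(t)=\beta_{-P}(t-3\sigma)$, and these numbers are at most $4$ in absolute value. So the boundary terms telescope, and $2\sum_t\sum_{i\in W}v_i(t)^2\le6P+24\sigma$. At one of the $\tau/4$ times considered, say $t^*$, we thus have $\sum_{i\in W}v_i^2=O(P/\tau)$, and therefore $\sum_{i\in W}|v_i|=O(A^{-1/2})$. By (\ref{eq_force}) and (\ref{eq_closed}), all $h_k(t^*)$ with $k\in W$ lie in an interval $H$ of length $O(A^{-1/2})$.

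\emph{Propagation.} Since $2(\sigma+2)\le P$, Lemma~\ref{lemma_free} gives $h_k(t)\in H$ for $0\le k<P$ and $t^*\le t\le t^*+\sigma+2$. By (\ref{eq_period}) this covers all pairs with local time in $[t^*,t^*+2]$. By Lemma~\ref{lemma_free} again, $h_k(t)\in H$ for all local times from $t^*$ to $(r+1)\tau+\frac12$. In particular $|v_0(t)|\le|H|$ for $t^*\le t\le t^*+\sigma$. So (\ref{eq_period}) yields
\[
\sum_{k=0}^{P-1}\gamma_kh_k(t^*+\sigma)=FP+y_0(t^*)-y_0(t^*+\sigma)=FP+O(\sigma|H|).
\]
Hence all points of $H$ are within $O(A^{-1/2})$ of $F_{r+1}$. For large $A$ this is (\ref{eq_relaxed}) for $r+1$.
\end{proof}

The belt moves for the following reason. Closing the second third of a period draws the first third to the right while it is light. The first third is then closed, and it is heavy when the chain returns to its old shape.

\begin{lemma}
\label{lemma_advance}
The absolute constants $\delta$, $L_0$, and $C_2$ can be chosen such that the following holds for all $L\ge L_0$ and all $A$ as in Lemma~\ref{lemma_relax}. For every integer $l\ge0$ we have
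\[
y_0(3l\tau)\ge\frac{lL}{60K},
\]
and no cluster is displaced by more than $C_2P$ within $4\tau$ steps.
\end{lemma}
\begin{proof}
Let $I=\{0,\dots,P-1\}$ and let $d_i^r$ be the value of $d_i$ in pattern $\mathcal{P}_r$. Write $\langle\cdot\rangle_r$ for the mean over $I$ with weights $d_i^r$. For $r\tau\le t\le(r+1)\tau$ put $Q(t)=\sum_{i\in I}d_i^{r+1}y_i(t)$.

From time $r\tau+\sigma+1$ on, all switches of round $r$ in $I$ are complete. Then (\ref{eq_force}) and (\ref{eq_period}) give
\[
Q(t+1)-Q(t)=g_{P-1}(t)-g_{-1}(t)=g_{-1}(t-\sigma)-g_{-1}(t),
\]
which telescopes to $O(\sigma)$. Each of the first $\sigma+1$ steps has two additional terms. At most one site in $I$ is being switched, and the clusters near it contribute $O(R)$. For at most $6L$ further clusters the current $d_i$ differs from $d_i^{r+1}$, by $1$, and these clusters have $|v_i|\le\delta$. Altogether $Q(t)-Q(r\tau)=O(RL+\delta L^2)$. For $L\ge L_0=\lceil R/\delta\rceil$ we obtain
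\begin{equation}
\label{eq_mean}
\langle y(t)\rangle_{r+1}=\langle y(r\tau)\rangle_{r+1}+O(\delta L/K)\qquad(r\tau\le t\le(r+1)\tau).
\end{equation}
All $y_i(t)$ with $i\in I$ are within $P$ of their mean. So $y_0$ varies by $O(P)$ on each interval $[r\tau,(r+1)\tau]$, and it is constant for $t\le0$. By (\ref{eq_period}) every $y_i(t)-Fi$ is within $P$ of a time shift of $y_0$. This proves the second claim.

For $i\in I$ put $\xi_i^r=\sum_{k=0}^{i-1}(\gamma_kF_r-F)$, with the $\gamma_k$ of pattern $\mathcal{P}_r$, and extend $\xi^r$ with period $P$. By (\ref{eq_relaxed}) and the choice of $\varepsilon$,
\[
y_i(r\tau)=y_0(r\tau)+Fi+\xi_i^r+O(\delta L/K)\qquad(i\in I).
\]
Inserting this in (\ref{eq_mean}) gives $y_0((r+1)\tau)-y_0(r\tau)=\langle\xi^r-\xi^{r+1}\rangle_{r+1}+O(\delta L/K)$. Since $\xi^0=0$, three rounds give
\[
y_0(3(l+1)\tau)-y_0(3l\tau)=-\langle\xi^1\rangle_1+\langle\xi^1\rangle_2-\langle\xi^2\rangle_2+\langle\xi^2\rangle_0+O(\delta L/K).
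\]
For $r=1,2$, the pattern $\mathcal{P}_r$ is symmetric about the midpoint of a block of closed sites. So $\xi^r$, minus its value there, is antisymmetric about that midpoint. Hence $\langle\xi^r\rangle_r$ and $\langle\xi^r\rangle_0$ both equal this value. For $r=1$ the midpoint is $P/2$, and the value is $0$ because $\xi^1_0=\xi^1_P=0$.

Only $\langle\xi^1\rangle_2$ remains. We have $\sum_{i\in I}\xi_i^1=0$, and $\xi_i^1=(F_1-F)i$ for $0\le i\le KL$. Therefore
\[
\langle\xi^1\rangle_2=\frac1{3P+2L}\sum_{j=0}^{L-1}\big(\xi^1_{q_j-1}+\xi^1_{q_j+1}\big)
=\frac{(F_1-F)KL^2}{3P+2L}\ge\frac{4FL^2/9}{12KL}\ge\frac{L}{30K}.
\]
We now fix $\delta$ so small that the error term is at most $L/(60K)$.
\end{proof}

The belt has a speed of order $1/L$, and each site needs attention at most once in about $L^2$ steps. So a bounded team of strategic agents can serve about $L^2$ clusters. It remains to load real clusters onto the belt and to unload them.

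\begin{lemma}
\label{lemma_transport}
There are absolute constants $w\ge20$ and $m_0\ge6w$ with the following property. Suppose that all clusters are at least $20$ apart and that a cluster of weight at least $w$, the \emph{sink}, is at $z$. Suppose that the next $\nu$ clusters to its left have weight $w$ and lie in $[z-D,z]$. If $m\ge m_0$, these clusters can be merged into the sink in $O(D(1+\sqrt{\nu/m}))$ steps. The control has concentration at most $m_0$, and it moves neither the sink nor any other cluster.
\end{lemma}
\begin{proof}
Let $w\ge20$ be an even common denominator of the masses in Lemma~\ref{lemma_switch}. For given $L\ge L_0$ we describe a control that takes $O(DL)$ steps, and we count the strategic agents at the end. The control consists of the following operations.

\emph{Delivering.} The cluster next to the sink is dragged to $z-\frac32$, dragged on to $z-1$, and then left for two steps. Whenever this cluster or the dragging mass is within distance $1$ of $z$, we place mass $1$ at its mirror image about $z$. So the sink does not move. From $z-1$ the cluster moves into $[z-\frac12,z)$. There it has the same neighbors as the sink, and the two merge.

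\emph{Riding.} Suppose that real clusters occupy the positions $y_0(t),\dots,y_k(t)$ of a translate of the belt. We call them \emph{riders}, and the last one the \emph{front}. Every other cluster of the belt within distance $1$ of a rider is imitated by mass $1$, called a \emph{ghost}. We also place those masses of the switches that are within distance $1$ of a rider. If no other real cluster is within distance $2$ of a rider, the riders follow the belt exactly and nothing else is influenced.

The next three operations are used only while all sites near the front are open and not being switched. There is then one ghost ahead, at $y_{k+1}$, and the clusters of the belt near the front move by at most $\delta$ per step.

\emph{Steering.} Let a cluster of weight $w$ be at $p\ge y_k+1.3$, and let $|b|\le0.1$. If the cluster does not see the ghost, we drag it to $p+b$. Otherwise we place mass $1$ at the mirror image of the ghost about $p$, and mass $3$ at $p+2b$. This also moves it to $p+b$. No rider sees these masses or the cluster.

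\emph{Boarding.} Put
\[
s(t)=\tfrac13y_k(t+1)+\tfrac23y_{k+1}(t),\qquad p(t)=\tfrac52y_{k+1}(t+1)-\tfrac32s(t).
\]
Then $s(t)-y_k(t)$ and $p(t)-y_k(t)$ are within $5\delta$ of $0.64$ and $1.44$, respectively, and $p(t)$ changes by at most $4\delta$ per step. We steer the next cluster to the left until it is at $p(t)$ at some time $t$. In that step we replace the ghost by mass $\frac32$ at $s(t)$, which is seen only by the front and the new cluster. The front still follows the belt, because
\[
\tfrac32\big(s(t)-y_k(t+1)\big)=y_{k+1}(t)-y_k(t+1).
\]
The new cluster moves to $\frac25\big(p(t)+\frac32s(t)\big)=y_{k+1}(t+1)$ and becomes the front.

\emph{Unloading.} For one step we raise the mass of the ghost ahead to $4$. Only the front is affected. It moves by $(4g_k-g_{k-1})/6>0.47$, and so ends more than $1.4$ ahead of $y_{k-1}$. We then steer it to the right and deliver it. If it is the last rider, we remove all ghosts and deliver it.

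\emph{The schedule.} Put $\Lambda=\lceil C_2P\rceil+10$. If $\nu\le\Lambda$, we deliver the clusters one by one in $O(DL)$ steps. So let $\nu>\Lambda$, which implies $D\ge L$. We first drag the $\Lambda$ leftmost of the $\nu$ clusters to the right, starting with the rightmost of them, until each is at distance $10$ from its successor. This takes $O(DL)$ steps and moves the leftmost cluster by at least $10\Lambda$.

We translate the belt so that this cluster is $y_0$, and start it as the only rider at belt time $\lceil-\tau/8\rceil$. By Lemma~\ref{lemma_advance} it never falls back by more than $C_2P$ from its starting point. So the clusters further to the left are not influenced.

The \emph{clearance} is the distance from the front to the next cluster that is at rest. For $l=0,1,2,\dots$, a \emph{stop} begins when the local time of the front reaches $3l\tau-\frac\tau8$. During a stop we repeat the following until the clearance is at least $\Lambda$ or no rider is left. If the next cluster is not the sink, it boards. Otherwise the front is unloaded. The riders keep following the belt throughout.

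Suppose that a stop begins with a clearance of at least $10$. A boarding cluster ends to the left of where it waited, so the clearance is again at least $10$ afterwards. An unloading at clearance $a\ge10$ takes at most $20a$ steps, in which the belt moves by at most $a/50$. So the clearance stays above $9$ and ends at no less than $0.98a+0.9\ge10$.

Each operation takes $O(\Lambda)$ steps. Apart from the displacement of the belt, which is at most $C_2P$, a boarding raises the clearance by at least $9$ and an unloading by at least $0.9$. So a stop consists of $O(\Lambda)$ operations and lasts at most $C_3P^2$ steps, where $C_3$ does not depend on $A$. We fix $A$ so large that Lemma~\ref{lemma_relax} applies and that the local time of the front stays within $\frac\tau{12}$ of $3l\tau-\frac\tau8$ during the stop. The pattern near the front is then $\mathcal{P}_{3l}=\emptyset$ and no switch is in progress there, as required.

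The next stop begins within $4\tau$ steps. Until then the clearance is at least $\Lambda-C_2P\ge10$. By induction the schedule is feasible.

No rider passes the sink, and $y_0$ is the last of the $\nu$ clusters to be delivered. By Lemma~\ref{lemma_advance} the process therefore ends after $O((D/L+1)\tau)=O(DL)$ steps.

\emph{The number of strategic agents.} Two sites that are switched at the same time belong to different rounds, so their indices differ by at least $K(\tau-1)/2$. Hence at most $2+\nu/L^2$ switches influence riders at any time, and each rider is influenced by at most one. Every switch and each of the other operations uses bounded mass. So there is a constant $m_1\ge3w$ such that $m_1(1+\nu/L^2)$ strategic agents suffice and the concentration is at most $m_1$. Take $m_0=2m_1$ and $L=\max\{L_0,\lceil\sqrt{2m_1\nu/m}\,\rceil\}$.
\end{proof}

\begin{theorem}
\label{thm_upper}
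Let $x$ be dispersed, $z\in\mathbb{R}$, $D=\max_i|x_i-z|$, and $m\ge m_0$. Then a consensus at $z$ can be reached in
\[
O\left(\min\left\{D\Big(1+\sqrt{n/m}\Big),\ \sqrt{\log n}\,\Big(\sum_{i\in N}(x_i-z)^2\Big)^{1/2}\right\}\right)
\]
steps by a control of concentration at most $m_0$.
\end{theorem}
\begin{proof}
Split the agents into those with $x_i\le z$ and those with $x_i>z$. On each side, start at the far end and cut off groups of $w$ consecutive agents until fewer than $2w$ agents are left on that side. The remaining agents of both sides form the central group. If a group was cut off on some side, then the central group has at least $w$ members on that side.

By Proposition~\ref{prop_gather} we merge the central group at $z$, where it becomes the sink, and every other group at the midpoint of its range. Done one after another, this takes $O(D)$ steps, because $D>\frac12$ and $n\le2D+1$. The resulting clusters are at least $w\ge20$ apart. Applying Lemma~\ref{lemma_transport} to the left side, and its mirror image to the right side, gives the first bound.

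For the second bound, let $D_1>D_2>\dots$ be the distances from $z$ of the clusters on one side. Each $D_i$ is at most the starting distance of some member of that cluster. Apply Lemma~\ref{lemma_transport} to the blocks $2^j\le i<2^{j+1}$, beginning with the block nearest to $z$. The time is at most a constant times
\[
\sum_j2^{j/2}D_{2^j}\le\Big((1+\log_2n)\sum_j2^jD_{2^j}^2\Big)^{1/2}\le\Big(2(1+\log_2n)\sum_iD_i^2\Big)^{1/2}.
\]
\end{proof}

Taking $z=\bar x$ and combining this with Theorem~\ref{thm_limit} and (\ref{eq_delta}), we obtain bounds for each individual dispersed configuration.

\begin{corollary}
\label{cor_dispersed}
For every dispersed $x$ and every $m\ge m_0$,
\[
\frac{c\,\Delta(x)}{m}\le T^*(x,m)\le C\min\Big\{\sqrt{\log n}\;\Delta(x),\ \sqrt n\,\max_{i,j}|x_i-x_j|\Big\}.
\]
In particular, $T^*(x,m)\in\Theta(\Delta(x))$ if $m$ is fixed and the range of the opinions is at most a constant times their standard deviation.
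\end{corollary}

\begin{corollary}
\label{cor_equidistant}
For every fixed $m\ge3m_0$, the optimal consensus time of the equidistant configuration is $\Theta(n^{3/2})$. For all $3m_0\le m\le n$, the optimal time among controls of concentration at most $3m_0$ is $\Theta(n^{3/2}/\sqrt m)$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm_limit} and (\ref{eq_delta}). For the upper bounds we first let the system run freely. By \cite[Theorem 1.1]{HW} it freezes after $5n/6+O(1)$ steps. All clusters then have weight $3$, except possibly one of weight at most $5$ at $z=(n+1)/2$. They lie in $[1,n]$ and are more than $1$ apart.

We now follow the proof of Theorem~\ref{thm_upper} with every agent, strategic or not, replaced by three copies. The exceptional cluster is added to the central group. This group has at most $12w+5\le3m_0$ members, so Proposition~\ref{prop_gather} applies. The exact weight of the sink plays no role in Lemma~\ref{lemma_transport}.
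\end{proof}

\section{Conclusion}
\label{sec_conclusion}

With a sufficiently large constant number of strategic agents, the consensus time of a dispersed configuration is its Euclidean distance from consensus, up to a factor $O(\sqrt{\log n})$. For the equidistant configuration the order is exactly $n^{3/2}$. The two control objectives mentioned in \cite{Kurz} thus call for opposite methods on this example. It can be frozen in $O(n^{3/4})$ steps by cutting the chain into pieces \cite{Kurz}, while our route to a consensus builds a long chain and keeps it intact. We have not addressed the worst-case freezing time under control.

The main open question is the case $m=1$. For the equidistant configuration the optimal consensus time then lies between $\Omega(n^{3/2})$ and $O(n^2)$. Our control needs several agents at once, both for the switches and for holding the ends of the chain. We do not know the least $m$ for which the order $n^{3/2}$ is attained.

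For $3m_0\le m\le n$ and unrestricted concentration our bounds are $\Omega(n^{3/2}/m)$ and $O(n^{3/2}/\sqrt m)$. We expect the upper bound to be the truth. We also ask whether the factor $\sqrt{\log n}$ in Corollary~\ref{cor_dispersed} can be removed, and whether Theorem~\ref{thm_upper} extends to frozen configurations with unequal bounded weights. For these the periodicity (\ref{eq_period}) is not available.

Finally, the campaign problem of \cite{campaign} asks how many agents can be brought into a fixed interval within $T$ steps. Theorem~\ref{thm_limit} only covers the case in which all of them arrive. For a long equidistant configuration and a large constant $m$, our results suggest that the answer is of order $T^{2/3}$.

\end{document}
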